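# Optimistic Backward Responsibility for ω-Regular Objectives: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward responsibility uses a power index, such as the Shapley value, to measure how much each state of a transition system contributed to a counterexample. Its optimistic version is known to be computable in polynomial time for safety and reachability. For Büchi objectives, a polynomial algorithm was known only for deciding which states have positive responsibility.

We determine the complexity of optimistic responsibility for every fixed ω-regular objective. Systems may have bad states and unlabelled states, and counterexamples are simple lassos or loop-free paths to a bad state. If the objective is *pumpable*, a decidable property of closure under insertions, all responsibilities can be computed exactly in polynomial time, for every general power index. This case includes Büchi objectives. For every other objective, positivity is NP-complete, comparison with a threshold is PP-complete and computation is #P-hard, already for the Shapley value. We also show that the pessimistic threshold problem for safety is PP-complete.

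## 1 Introduction

A counterexample returned by a model checker shows that a system can fail, but not which decisions mattered. Mascle et al. (2021) proposed to treat states as players in a cooperative game and to rank them by their Shapley value. Baier et al. (2024) adapted this idea to a given counterexample and to general power indices. States on the counterexample keep their observed behaviour unless they join a coalition, and the coalition wins if it can prevent the failure. The remaining states help it in the *optimistic* version and oppose it in the *pessimistic* version.

The main theorem of Baier et al. (2024) concerns safety. Optimistic responsibility is shared equally among the states that win alone, so it is computable in polynomial time. Baier et al. (2025) obtain polynomial time for reachability as well. For Büchi objectives they decide positivity in polynomial time, but give only the upper bounds #P for computation and PSPACE for comparison with a threshold.

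The shuttle line in Table 1 illustrates the difficulty. A train should call at the station ✓ infinitely often. Instead, it passed the switches $s_1,s_2,s_3,s_4$ and stayed in the depot ✗. No switch can repair this alone: $s_1$ must send the train to the station, and either $s_4$ or both $s_3$ and $s_2$ must bring it back. The shares are unequal, and on longer lines the minimal winning coalitions can be arbitrarily large.

| State | $s_1$ | $s_2$ | $s_3$ | $s_4$ | ✓ | ✗ |
|---|---|---|---|---|---|---|
| Successors | $s_2$, ✓ | $s_1,s_3$ | $s_2,s_4$ | $s_1$, ✗ | $s_3$ | ✗ |
| Responsibility | 7/12 | 1/12 | 1/12 | 1/4 | 0 | 0 |

*Table 1: A shuttle line and its optimistic Shapley responsibilities.*

**Main Contributions:** We define pumpable objectives in Section 3. In Section 4 we extend the polynomial-time theorem of Baier et al. (2024) to every fixed pumpable ω-regular objective, and we prove hardness for all other ω-regular objectives (Theorem 5). The equal-share formula gives way to a structural characterisation: the winning coalitions always have a polynomial-size decision diagram along the counterexample if and only if the objective is pumpable. The general lower bound uses unlabelled states, but these are unnecessary for co-Büchi, parity and response objectives. We also settle the pessimistic threshold problem, which Baier et al. (2024) left between NP and PSPACE.

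**Other Related Work:** The closest precursor of our algorithm is the description of minimal Büchi coalitions by backward jumps along the counterexample (Baier et al. 2025, Lemma 4.4). That paper lists optimistic positivity for parity objectives as a member of NP. We recall NP-hardness of this problem being stated in its conference version, and do not claim that statement as new.

The layered graph in our lower bounds is a variant of the reductions of Mascle et al. (2021). Faliszewski and Hemaspaandra (2009) proved PP-completeness for comparing power indices in weighted voting games. Khalil and Kimelfeld (2023) study Shapley values for regular path queries. There, no counterexample is fixed, and the problem for vertices is hard once the language contains a word of length at least four.

Evaluating power indices on decision diagrams is an established technique (see Aadithya, Michalak and Jennings 2011). Our contribution is the construction of a small diagram. Over finite words, the inequality that defines pumpability is known to characterise the polynomial closure of the group languages (see Carton, Perrin and Pin 2018, Section 8). We do not use that result.

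## 2 Preliminaries

*Transition systems.* Fix an ω-regular language $L\subseteq\Sigma^\omega$. A transition system $(S,\to,s_0,\mathit{Bad},\lambda)$ has $n$ states, each with a successor, a set $\mathit{Bad}\subseteq S\setminus\{s_0\}$ and a labelling $\lambda\colon S\to\Sigma\cup\{\varepsilon\}$. States with label $\varepsilon$ are *unlabelled*. Every cycle must contain a labelled state.

The *trace* of a path is the concatenation of its labels, omitting the last state if the path is finite. A path is *safe* if it avoids $\mathit{Bad}$. A *good run* is a safe infinite path from $s_0$ with trace in $L$. Pure safety is the case $L=\Sigma^\omega$.

*General power indices.* An index $\mathcal R$ is given by rationals $p_0,\dots,p_{n-1}\ge0$ with $\sum_i\binom{n-1}{i}p_i=1$. For a monotone game $v\colon2^S\to\{0,1\}$, let
$$\mathcal R(v,s)=\sum_{C\subseteq S\setminus\{s\}}p_{|C|}\,\bigl(v(C\cup\{s\})-v(C)\bigr)\in[0,1].$$
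The pair $(C,s)$ is *critical* if the difference in this sum is 1. The Shapley value has $p_i=i!(n-1-i)!/n!$, and the Banzhaf value has $p_i=2^{1-n}$.

*Languages.* We use standard facts about ω-regular languages (Perrin and Pin 2004). Inclusion between them is determined by their ultimately periodic words. If a finite system has an infinite path from a given state with trace in such a language, then it has an ultimately periodic one. The set $Q$ of *residuals* $u^{-1}L=\{\alpha\mid u\alpha\in L\}$ is finite. We call $L$ *prefix-independent* if $Q=\{L\}$.

We also use the ordered form of the syntactic congruence of Arnold (1985). For $x,x'\in\Sigma^*$, write $x\preceq x'$ if, for all $u,y\in\Sigma^*$ and $w\in\Sigma^+$,
$$uxyw^\omega\in L\Rightarrow ux'yw^\omega\in L\qquad\text{and}\qquad u(xw)^\omega\in L\Rightarrow u(x'w)^\omega\in L.$$
Write $x\approx x'$ if $x\preceq x'\preceq x$. Let $h\colon\Sigma^*\to M=\Sigma^*/{\approx}$ be the quotient map, $\le$ the induced order and $1=h(\varepsilon)$. The *value* of a finite path is the image of its trace under $h$.

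**Lemma 1.**

1. $M$ is a finite monoid with monotone multiplication. It can be computed, with its order, from a Büchi automaton for $L$.
2. Setting $q\cdot h(x)=x^{-1}q$ defines an action of $M$ on $Q$, and $m\le m'$ implies $q\cdot m\subseteq q\cdot m'$.
3. If $u\preceq u'$ and $w\preceq w'$ with $w,w'$ nonempty, then $uw^\omega\in q$ implies $u'w'^\omega\in q$ for every $q\in Q$.

*Proof.* (1) The relation $\preceq$ is preserved by concatenation on both sides. For its second condition, this follows from $u(zxz'w)^\omega=uz(xz'wz)^\omega$. Let the *profile* of a word record which pairs of automaton states it connects, and which pairs it connects while entering an accepting state. Words with equal profiles are interchangeable in both conditions. So $M$ is finite, and finitely many contexts suffice to test $\preceq$.

(2) By the first condition, $x\preceq x'$ implies that every ultimately periodic word of $x^{-1}q$ lies in $x'^{-1}q$.

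(3) The first condition gives $u'(ww)^\omega\in q$. The second gives $u'(w'w)^\omega=u'w'(ww')^\omega\in q$, and then $u'w'(w'w')^\omega\in q$. ∎

*Counting.* Let $\#\varphi$ be the number of satisfying assignments to the variables occurring in a 3-CNF formula $\varphi$. Every function in #P reduces to $\#\varphi$ by a polynomial-time map that preserves its value. PP consists of the problems "$f(x)>g(x)$?" with $f\in\#\mathrm P$ and $g$ computable in polynomial time (see Arora and Barak 2009, Chapter 17). Hence deciding $\#\varphi>K$, for $K\ge0$ given in binary, is PP-complete.

## 3 Optimistic and Pessimistic Responsibility

The next definition combines the finite counterexamples of Baier et al. (2024) with the lassos of Baier et al. (2025).

**Definition 2 (Cooperative games).** A *counterexample* is a path $\rho=\rho_1\dots\rho_k\rho_{k+1}$ from $s_0$ such that $\rho_1,\dots,\rho_k$ are distinct and not bad, and one of the following holds:

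- $\rho_{k+1}\in\mathit{Bad}$;
- $\rho_{k+1}=\rho_\ell$ for some $\ell\le k$, and the trace of $\rho_1\dots\rho_{\ell-1}(\rho_\ell\dots\rho_k)^\omega$ is not in $L$.

Put $P=\{\rho_1,\dots,\rho_k\}$. For $C\subseteq S$, obtain $\mathit{TS}_C$ by leaving each $\rho_i\in P\setminus C$ only its transition to $\rho_{i+1}$. Set $v_{\rm opt}(C)=1$ exactly if $\mathit{TS}_C$ has a good run. Set $v_{\rm pes}(C)=1$ exactly if a player moving at the states of $C$ can enforce a good run in $\mathit{TS}_C$ against an opponent moving elsewhere. Strategies may use memory.

The optimistic and pessimistic *responsibilities* of $s$ are $\mathcal R(v_{\rm opt},s)$ and $\mathcal R(v_{\rm pes},s)$. For $L=\Sigma^\omega$ these are the notions of Baier et al. (2024), because the opponent in their optimistic game has no choice before a bad state is reached. Note that $v_{\rm opt}(C)$ depends only on $C\cap P$.

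**Definition 3 (Pumpable objectives).** $L$ is *pumpable* if there is $N\ge1$ such that, for all $u,x,y\in\Sigma^*$ and $w\in\Sigma^+$,
$$uyw^\omega\in L\Rightarrow ux^Nyw^\omega\in L\qquad\text{and}\qquad uw^\omega\in L\Rightarrow u(x^Nw)^\omega\in L.$$
Equivalently, $1\le m^N$ for all $m\in M$.

**Proposition 4.**

1. $L$ is pumpable if and only if $1\le m$ for every idempotent $m\in M$. This is decidable.
2. Finite unions and intersections of pumpable languages are pumpable.
3. $\Sigma^\omega$ and the reachability languages $\Sigma^*A\Sigma^\omega$, for $A\subseteq\Sigma$, are pumpable.
4. Let $\mathcal F\subseteq2^\Sigma\setminus\{\varnothing\}$. The Muller language of words whose set of recurring letters lies in $\mathcal F$ is pumpable if and only if $\mathcal F$ is closed under supersets.

*Proof.* (1) An idempotent equals its $N$-th power. Conversely, $m^{|M|!}$ is always idempotent. Lemma 1 gives decidability. (2) Multiply the exponents. (3) Take $N=1$. (4) If $\mathcal F$ is closed under supersets, take $N=1$. Otherwise let $A\in\mathcal F$ and $A\subseteq B\notin\mathcal F$. If $w$ lists $A$ and $x$ lists $B$, then $w^\omega\in L$ and $(x^Nw)^\omega\notin L$ for every $N\ge1$. ∎

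Pumpable objectives may also count modulo a number. For example, "$a$ occurs at infinitely many even positions" is pumpable with $N=2$.

## 4 Algorithms

An instance consists of a system, a counterexample, a state $s$ and the weights of $\mathcal R$ in binary. The language $L$ is fixed. For $v=v_{\rm opt}$ or $v=v_{\rm pes}$, we consider the three problems of Baier et al. (2024).

- **Positivity problem:** decide whether $\mathcal R(v,s)>0$.
- **Threshold problem:** given also a rational $t\in[0,1)$, decide whether $\mathcal R(v,s)>t$.
- **Computation problem:** output $\mathcal R(v,s)$.

A *decision diagram along $\rho$* has layers $k,\dots,0$ and a root in layer $k$. Each node in layer $c\ge1$ has two edges to layer $c-1$, one for $\rho_c\in C$ and one for $\rho_c\notin C$. The node reached in layer 0 must be marked with $v_{\rm opt}(C)$.

**Theorem 5 (Dichotomy for optimistic responsibility).** Let $L$ be a fixed ω-regular language and let $d=2^{|Q|}$.

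1. If $L$ is pumpable, a decision diagram along $\rho$ with $O(k^{d+2})$ nodes can be built in polynomial time. If $L$ is also prefix-independent, $O(k^3)$ nodes suffice. The optimistic positivity, threshold and computation problems all have polynomial-time algorithms.
2. If $L$ is not pumpable, there are instances whose diagrams along $\rho$ need $2^{\Omega(k)}$ nodes. Optimistic positivity is NP-complete, the threshold problem is PP-complete and computation is #P-hard. Hardness holds with $\mathit{Bad}=\varnothing$, for the Shapley value and for the Banzhaf value. If some letter $o$ satisfies $o\approx\varepsilon$, it also holds without unlabelled states.

**Corollary 6.** Part 1 applies to Büchi objectives, and to every fixed positive Boolean combination of reachability and Büchi objectives, together with an arbitrary set of bad states. Part 2 applies, with all states labelled, to:

- co-Büchi objectives;
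- max-parity objectives over any fixed set of priorities in which an odd priority exceeds an even one;
- the response objective "every *request* is followed by a *grant*" over $\{\mathit{request},\mathit{grant},\mathit{idle}\}$.

*Proof.* Proposition 4 classifies all these objectives except response. That language contains $\mathit{idle}^\omega$ but no word $\mathit{request}^N\mathit{idle}^\omega$. For $o$, take a letter that is allowed to recur, the least priority, or $\mathit{idle}$, respectively. ∎

The rule that counterexamples stop at the first bad state is essential. If "never $b$" is expressed through $L$ rather than $\mathit{Bad}$, a lasso may pass many occurrences of $b$. Over $\{a,b\}$ this language is not pumpable, so part 2 applies.

### 4.1 Optimistic Responsibility: Pumpable Objectives

Let $L$ be pumpable with exponent $N$, and fix a coalition $C$. All paths in this subsection are paths of $\mathit{TS}_C$. For a position $i\in\{1,\dots,k\}$, let
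$$W_i=\{q\in Q\mid\text{some safe infinite path from }\rho_i\text{ has its trace in }q\}.$$
Then $v_{\rm opt}(C)=1$ if and only if $L\in W_1$. The following two properties are immediate.

- **(W1)** If $q\in W_i$ and $q\subseteq q'\in Q$, then $q'\in W_i$.
- **(W2)** If a safe path from $\rho_i$ to $\rho_j$ has value $m$ and $q\cdot m\in W_j$, then $q\in W_i$.

For $i\le j$, let $m_{i,j}$ be the value of $\rho_i\dots\rho_j$. This path exists for every $C$.

**Definition 7 (Links, exits and blocks).** A triple $(i,m,j)$ is a *link* if some path of positive length and value $m$ leads from $\rho_i$ to $\rho_j$ with no inner state in $P\cup\mathit{Bad}$. A pair $(i,q)$ is an *exit* if some infinite path from $\rho_i$ with trace in $q$ avoids $P\cup\mathit{Bad}$ after its first state. The *blocks* are the strongly connected components of the graph that the links form on $\{1,\dots,k\}$.

The links and exits starting at $i$ depend only on whether $\rho_i\in C$. Both versions can be computed in polynomial time, using products of the system with $M$ and with Büchi automata for the residuals.

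There is always a link from $i$ to $i+1$ for $i<k$. Hence blocks are intervals, and no link leads to an earlier block. Moreover,
$$c-1\text{ and }c\text{ share a block}\iff\text{some link }(i,m,j)\text{ has }j<c\le i.\tag{1}$$
Indeed, every route from $c$ to $c-1$ uses such a link, and any such link can be completed to a route from $c$ to $c-1$ by following $\rho$.

We first compress each block to constant size. Let $B$ be a block with greatest position $b$. The *type* of $i\in B$ is $\tau(i)=m_{i,b}$. The *summary* of $B$ consists of
$$T=\{(\tau(i),m,\tau(j))\mid(i,m,j)\text{ is a link with }i,j\in B\}$$
and the set $Z$ of all pairs $(\tau(i),q)$ with $i\in B$ such that $(i,q)$ is an exit, or some link $(i,m,j)$ has $j>b$ and $q\cdot m\in W_j$.

View $T$ as a graph on $M$ with edge labels in $M$. For $\sigma\in M$, define $F(T,Z,\sigma)\subseteq Q$ as follows. It contains $q$ if $T$ has a possibly empty walk from $\sigma$ to some $\sigma'$, with label product $m$, such that

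- **(a)** $(\sigma',q\cdot m)\in Z$, or
- **(b)** for some $w\in\Sigma^+$ with $w^\omega\in q\cdot m$, the graph $T$ has a nonempty closed walk at $\sigma'$ with product $h(w)$.

The function $F$ is a finite table that depends only on $L$.

**Lemma 8 (Folding a block).** For every $i\in B$, we have $W_i=F(T,Z,\tau(i))$.

*Proof.* Let $q\in W_i$. Take an ultimately periodic path witnessing this and cut it at its visits to $P$. If it visits $P$ finitely often, or visits a position outside $B$, then it begins with links inside $B$ followed by an exit or by a link to some $j>b$. Passing to types gives (a). Otherwise it consists of finitely many links inside $B$ followed by repetitions of a nonempty closed sequence of such links. The trace $w$ of this cycle is nonempty, which gives (b).

For the converse, we first show that positions $j,j'\in B$ of equal type $\sigma$ are joined by a safe path of value at least $1$. We call such a path a *bridge*. As $B$ is a block, there is a safe path from $\rho_b$ to $\rho_{j'}$, of value $g$ say. Follow $\rho$ from $\rho_j$ to $\rho_b$ and take this path to $\rho_{j'}$. Then go to $\rho_b$ and back in the same way another $N-1$ times. Since $m_{j,b}=m_{j',b}=\sigma$, the total value is $(\sigma g)^N\ge1$.

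Now let $j,j'\in B$ be arbitrary, and consider a walk in $T$ from $\tau(j)$ to $\tau(j')$ with product $m$. Realise each edge by a link, and insert bridges between consecutive links and at both ends. This *lifts* the walk to a safe path from $\rho_j$ to $\rho_{j'}$ of value at least $m$. The path has positive length if the walk is nonempty.

Let $q\in F(T,Z,\tau(i))$, with $\sigma'$ and $m$ as in the definition. We claim that $q\cdot m\in W_j$ for some $j\in B$ of type $\sigma'$. In case (a), this follows from the definition of $Z$ and (W2). In case (b), choose any $j$ of type $\sigma'$ and lift the closed walk to a cycle at $\rho_j$. Its trace $w'$ is nonempty and $w\preceq w'$, so $w'^\omega\in q\cdot m$ by Lemma 1(3). This proves the claim.

Finally, lift the walk from $\tau(i)$ to $\sigma'$ to a path from $\rho_i$ to $\rho_j$ of value $m'\ge m$. Then $q\cdot m'\in W_j$ by Lemma 1(2) and (W1), and $q\in W_i$ by (W2). ∎

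A link may skip many blocks, so the algorithm has to remember the sets $W_j$ of all later blocks. The next lemma shows that this needs little memory. Call $c<k$ a *break* if
$$W_c\ne\{q\mid q\cdot m_{c,c+1}\in W_{c+1}\}.$$
By (W2), the right-hand side is always contained in $W_c$.

**Lemma 9 (Few breaks).** There are at most $d-1$ breaks. Hence, as $C$ varies, only $O(k^{d-1})$ different sequences $(W_1,\dots,W_k)$ occur.

*Proof.* Suppose $W_c=W_j$ with $c<j$. We show that $c$ is not a break. Put $f=m_{c,c+1}$ and $g=m_{c+1,j}$. By (W2) and $W_c=W_j$, every $q'\in Q$ satisfies
$$q'\cdot g\in W_c\Rightarrow q'\in W_{c+1}\qquad\text{and}\qquad q'\cdot f\in W_{c+1}\Rightarrow q'\in W_c.$$
Let $q\in W_c$. As $1\le(fg)^N$, Lemma 1(2) and (W1) give $q\cdot(fg)^N\in W_c$. Apply the two implications alternately to remove the last $2N-1$ factors. This yields $q\cdot f\in W_{c+1}$, so $c$ is not a break.

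Different breaks $c$ therefore have different sets $W_c$, and these sets are nonempty. This gives the bound $d-1$. The whole sequence is determined by $W_k$, the breaks and the sets at the breaks. ∎

*Proof of Theorem 5(1).* We evaluate $v_{\rm opt}(C)$ by reading the membership of $\rho_k,\dots,\rho_1$ in this order. Just before position $c$ is read, the memory holds:

- the greatest position $b$ of the block of $c$;
- the sequence $(W_j)_{j>b}$;
- the contributions to $T$ and $Z$ of the links and exits starting in $\{c+1,\dots,b\}$;
- the minimum $j_{\min}$ of $b$ and the targets of those links.

Initially $b=j_{\min}=k$ and everything else is empty.

Reading position $c$ reveals its links and exits. If a link $(c,m,j)$ has $j\le b$, then $j$ lies in the block of $c$. We add $(m_{c,b},m,m_{j,b})$ to $T$ and update $j_{\min}$. Exits and links with $j>b$ contribute to $Z$, and the sets $W_j$ needed for this are in memory.

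If now $j_{\min}<c$, then $c-1$ lies in the same block by (1), and we continue. Otherwise the block is exactly $\{c,\dots,b\}$, by (1) and because links starting after $b$ end after $b$. Its summary is complete, and Lemma 8 gives $W_c,\dots,W_b$. We store these sets, empty $T$ and $Z$, and set $b=j_{\min}=c-1$. In both cases the invariant is preserved. After position 1 we know $W_1$, and we output 1 exactly if $L\in W_1$.

Take the reachable memory contents at each step as the nodes of the diagram. There are $O(k^2)$ choices for $(b,j_{\min})$ and constantly many for $(T,Z)$. Given $b$, there are $O(k^{d-1})$ choices for $(W_j)_{j>b}$ by Lemma 9. So the diagram has $O(k^{d+2})$ nodes, and it can be built layer by layer in polynomial time.

If $Q=\{L\}$, any nonempty $W_j$ implies $L\in W_1$ by (W2). All nodes of a layer that store a nonempty $W_j$ can then be merged, which leaves $O(k^3)$ nodes.

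It remains to compute responsibilities. States outside $P$ have responsibility 0. For $s\in P$, consider the winning sets $D\subseteq P$ with $|D\setminus\{s\}|=r$. Let $X_r^+$ count those that contain $s$, and $X_r^-$ those that do not. Subsets of $P$ correspond bijectively to paths through the diagram. So these numbers are obtained by counting paths layer by layer, keeping track of the number of chosen states. Each coalition is a subset of $P$ together with a subset of $S\setminus P$, and hence
$$\mathcal R(v_{\rm opt},s)=\sum_{r=0}^{k-1}(X_r^+-X_r^-)\sum_{i=0}^{n-k}\binom{n-k}{i}p_{r+i}.$$
All counts have $O(n)$ bits. This solves the computation problem, and thus both decision problems, in polynomial time. ∎

The degree of this polynomial depends on $L$. Under a standard assumption, no single algorithm avoids this. The proof is in the appendix.

**Proposition 10.** Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm, given a Büchi automaton $\mathcal A$ for a pumpable language and an instance $I$, solves the optimistic computation problem for general power indices in time $f(\mathcal A)\cdot|I|^{O(1)}$ with $f$ computable.

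### 4.2 Optimistic Responsibility: All Other Objectives

A *network* is a directed acyclic graph with vertices $g_1,\dots,g_r$ in topological order, where $r\ge2$. Put $V=\{g_1,\dots,g_{r-1}\}$. A set $D\subseteq V$ *connects* if some path from $g_1$ to $g_r$ lies in $D\cup\{g_r\}$. Any failure of pumpability lets the optimistic game simulate every network.

**Lemma 11.** Suppose $L$ is not pumpable. From a network one can construct in polynomial time a system with $O(r)$ states and no bad states, and a counterexample visiting $g_1,\dots,g_r$ in order, such that $v_{\rm opt}(C)=1$ if and only if $C\cap V$ connects.

*Proof.* By Proposition 4(1), there is a word $e$ with $ee\approx e$ and $\varepsilon\not\preceq e$. In particular, $e$ is nonempty. There are thus $u,y\in\Sigma^*$ and $w\in\Sigma^+$ for which one of the following holds:

- **(A)** $uyw^\omega\in L$ and $ueyw^\omega\notin L$;
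- **(B)** $uw^\omega\in L$ and $u(ew)^\omega\notin L$.

A *chain* for a word is a sequence of fresh states, labelled with its letters, each with one successor. Keep the network, with its vertices unlabelled. The system starts with a chain for $u$ leading to $g_1$, or at $g_1$ if $u=\varepsilon$. For each $i<r$, add a chain for $e$ from $g_i$ to $g_{i+1}$. In case (A), let $g_r$ lead through a chain for $y$ into a cycle spelling $w$. In case (B), add a chain for $w$ from $g_r$ to $g_1$. The network is acyclic, so every cycle contains a labelled state.

The counterexample follows all chains and no network edge. It is a simple lasso with trace $ue^{r-1}yw^\omega$ or $u(e^{r-1}w)^\omega$. Since $e^{r-1}\approx e$, this trace is not in $L$.

In $\mathit{TS}_C$, all chains remain, and the network edges leaving $g_i$ remain exactly if $g_i\in C$. If $C\cap V$ connects, there is a good run, with trace $uyw^\omega$ in case (A) and $uw^\omega$ in case (B).

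Otherwise, every passage from $g_1$ to $g_r$ uses a chain, so its trace is $e^j\approx e$ for some $j\ge1$. In case (A), no run is then good. In case (B), an ultimately periodic run has trace $uxz^\omega$ with $x\approx(ew)^a$ and $z\approx(ew)^b$, where $a\ge0$, $b\ge1$ and $z$ is nonempty. By Lemma 1(3), this trace is not in $L$. So again there is no good run. ∎

**Lemma 12.** From a 3-CNF formula $\varphi$ with $\mu\ge1$ clauses one can construct in polynomial time a network and a vertex $s\in V$ with the following property. There are exactly $\#\varphi$ sets $D\subseteq V\setminus\{s\}$ such that $D\cup\{s\}$ connects and $D$ does not, and all of them have size $2\mu+1$.

*Proof.* Let $A_i$ have one vertex for each satisfying assignment to the variables of clause $i$, and let $A_i'$ be a copy of $A_i$. The layers of the network are
$$\{g_1\},\ A_1,\dots,A_\mu,\ \{s\},\ A_1',\dots,A_\mu',\ \{g_r\},$$
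with all edges from each layer to the next. Add a *shortcut* from $\alpha\in A_i$ to $\beta\in A_j'$ whenever $\alpha$ and $\beta$ disagree on a common variable.

Suppose $D\cup\{s\}$ connects and $D$ does not. A connecting path must visit $s$, so it uses no shortcut. Thus $D$ contains $g_1$ and meets every $A_i$ and $A_i'$. For any $D\subseteq V\setminus\{s\}$ with this property, $D\cup\{s\}$ connects, and $D$ connects exactly if it contains both ends of a shortcut.

We therefore count the sets that contain $g_1$, meet all these layers and do not contain both ends of any shortcut. The shortcuts with $i=j$ force such a set to contain a single assignment from $A_i$ and only its copy from $A_i'$. The other shortcuts force the chosen assignments to agree, so they combine into a satisfying assignment of $\varphi$. Conversely, every satisfying assignment gives exactly one such set. ∎

*Proof of Theorem 5(2).* Combine Lemmas 11 and 12. States outside $V$ do not affect the game, so
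$$\mathcal R(v_{\rm opt},s)=\kappa\cdot\#\varphi,\qquad\kappa=\sum_{i=0}^{n-|V|}\binom{n-|V|}{i}p_{2\mu+1+i}.\tag{2}$$
For the Shapley and Banzhaf values, $\kappa$ is positive and computable in polynomial time. Hence positivity is NP-hard and computation is #P-hard.

Moreover, $\#\varphi>K$ if and only if $\mathcal R(v_{\rm opt},s)>\kappa K$. If $\kappa K<1$, this is a threshold instance. Otherwise the answer is no, and we output a fixed no-instance. So the threshold problem is PP-hard.

If $o\approx\varepsilon$, we may label all unlabelled states with $o$. By Lemma 1(3), the same ultimately periodic runs are good, so $v_{\rm opt}$ is unchanged.

For the upper bounds, note that $v_{\rm opt}$ can be evaluated in polynomial time. Let $\Delta$ be the product of the denominators of the weights. Then $\Delta\cdot\mathcal R(v_{\rm opt},s)$ is in #P: guess $C$, check that $(C,s)$ is critical, and branch into $\Delta p_{|C|}$ accepting computations. So positivity is in NP. The threshold problem compares this function with $\lfloor\Delta t\rfloor$ and is therefore in PP.

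For the size of diagrams, apply Lemma 11 to the network with vertices $g_1,y_1,\dots,y_\mu,z_1,\dots,z_\mu,g_r$ and edges $g_1\to y_i\to z_i\to g_r$. Here $k=O(\mu)$. The diagram reads all $z_i$ before any $y_i$ and before $g_1$. Two different subsets of $\{z_1,\dots,z_\mu\}$ differ in some $z_i$, and adding $\{g_1,y_i\}$ makes exactly one of them winning. So they lead to different nodes once $z_1$ has been read, and the diagram has at least $2^\mu$ nodes. ∎

### 4.3 Pessimistic Responsibility

Lemma 12 also settles the threshold problem left open by Baier et al. (2024).

**Proposition 13.** For every fixed nonempty ω-regular $L$, and in particular for pure safety, the pessimistic threshold problem is PP-complete. Hardness holds for the Shapley value and for the Banzhaf value.

*Proof.* The game defining $v_{\rm pes}(C)$ can be solved in polynomial time, since its product with a deterministic parity automaton for $L$ has a fixed number of priorities. Membership in PP follows as above.

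For hardness, take the network of Lemma 12 with unlabelled vertices and initial state $g_1$. Add a labelled bad state $\bot$ with a self-loop, and a transition from every vertex of $V$ to $\bot$. Let $g_r$ lead into a lasso spelling a word of $L$. The counterexample is $g_1\bot$.

If $C\cap V$ connects, the coalition wins by following a connecting path. Otherwise every path to $g_r$ meets $V\setminus C$, where the opponent moves to $\bot$. So (2) holds for $v_{\rm pes}$, and PP-hardness follows as before. For pure safety, the labels play no role. ∎

## 5 Conclusion

For a fixed ω-regular objective, in systems that may have unlabelled states, pumpability decides whether optimistic responsibility is computable in polynomial time or #P-hard. It allows each strongly connected part of the counterexample to be folded to constant size, and it limits the information passed between these parts. Büchi objectives are thus tractable, whereas co-Büchi and response objectives are hard.

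**Future Work:** We have not implemented the algorithm or optimised its dependence on the objective. It would also be useful to classify all objectives under two further restrictions: that every state is labelled, or that a counterexample must stop as soon as its trace has no continuation in $L$. Either restriction can make additional objectives tractable.

## Appendix: Proof of Proposition 10

We reduce from the W[1]-complete problem of deciding whether a simple graph on $\{1,\dots,\nu\}$ has a clique of size $r\ge2$, with parameter $r$.

For $x,y\in\{0,\dots,\nu\}$, let $\chi(x,y)=1$ if $x$ and $y$ are adjacent vertices, and $\chi(x,y)=0$ otherwise. Put $H=r^2$ and $K=r\nu+1$. For $x,y\ge1$, define the positive integer
$$\gamma(x,y)=K\bigl(H+\chi(x,y)-\chi(x-1,y)-\chi(x,y-1)+\chi(x-1,y-1)\bigr).$$
Telescoping gives, for all $x',y'\in\{0,\dots,\nu\}$,
$$\sum_{x=1}^{x'}\sum_{y=1}^{y'}\gamma(x,y)=K\bigl(Hx'y'+\chi(x',y')\bigr).\tag{3}$$

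*The objective.* The alphabet has a letter $o$ and letters $a_{ij},b_{ij},c_{ij}$ for $1\le i<j\le r$. The language consists of the words that contain $a_{ij}b_{ij}c_{ij}$ as a subsequence for some $i<j$. It depends only on $r$ and is pumpable with $N=1$.

*The system.* All states of the counterexample are labelled $o$. It starts in a state $s$, traverses segments
$$X_1,\ Y_{12},\dots,Y_{1r},\ X_2,\ Y_{23},\dots,Y_{2r},\ \dots,\ X_r,$$
and ends in a sink with a self-loop. There are no bad states. The segment $X_i$ consists of $(i,1),\dots,(i,\nu)$. The segment $Y_{ij}$ has $\gamma(x,y)$ states of *kind* $(x,y)$ for all $x,y\ge1$, sorted by decreasing $x$. Add the following detours through fresh states:

- from $(i,x)$, spelling $a_{ij}$, to the first state of $Y_{ij}$ whose kind has first coordinate $x$;
- from each state of kind $(x,y)$ in $Y_{ij}$, spelling $b_{ij}$, to $(j,y)$;
- from $(j,y)$, spelling $c_{ij}$, to the sink;
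- from $s$, spelling $a_{12}b_{12}c_{12}$, to the sink.

The system has size polynomial in $r$ and $\nu$.

For $C\subseteq S\setminus\{s\}$, let $t_i$ be the greatest $x$ with $(i,x)\in C$, or 0 if there is none. All detours lead forward. Hence $C$ wins exactly if, for some $i<j$, it contains a state of $Y_{ij}$ of kind $(x,y)$ with $x\le t_i$ and $y\le t_j$. As $s$ wins alone, $(C,s)$ is critical exactly if $C$ loses.

*Detecting a clique.* For rational $z\in(0,1)$, use the weights $p_i=(1-z)^iz^{n-1-i}$. The responsibility of $s$ is then the probability $\Phi(z)$ that $C$ loses when each state is omitted independently with probability $z$. This is a polynomial of degree less than $n$, so $n$ computations of responsibility recover it by interpolation.

Put $\pi_0=z^\nu$ and $\pi_x=(1-z)z^{\nu-x}$ for $x\ge1$, so that $t_i=x$ has probability $\pi_x$. Let $E(t)=\sum_{i<j}\chi(t_i,t_j)$. Conditioning on $t$ and using (3), we obtain
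$$\Phi(z)=\sum_{t\in\{0,\dots,\nu\}^r}\pi_{t_1}\cdots\pi_{t_r}\;z^{KE(t)+KH\sum_{i<j}t_it_j}.$$
Reduce all exponents modulo $KH$. Each product $\pi_{t_1}\cdots\pi_{t_r}$ has degree less than $K$, and $E(t)\le\binom r2<H$. So the summand for $t$ contributes only exponents from $KE(t)$ to $KE(t)+K-1$.

The terms of degree at least $K\binom r2$ therefore come exactly from the tuples with $E(t)=\binom r2$, which are the ordered $r$-cliques. Each such summand is positive at $z=1/2$. Hence the reduced polynomial has a nonzero term of degree at least $K\binom r2$ if and only if the graph has an $r$-clique. An algorithm as in the proposition would thus place the clique problem in FPT. ∎
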